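# Uniformly Convergent Generalized Nash Equilibrium Seeking in $N$-Coalition Games: Which Equilibria Can Be Reached, and with How Many Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which generalized Nash equilibria (GNEs) of a strongly monotone $N$-coalition game with a compact convex feasible set can be sought with a guaranteed convergence time, and how much communication this takes. Call a deterministic algorithm *reliable* if it depends continuously on its initial state, eventually uses the costs only near the actions played, and approaches the GNE set uniformly from compact sets of initial states. First, suppose that the constraints have no deadlock: wherever shared constraints are active, some coalition can robustly release one of them by itself. We prove that an algorithm that is reliable for all smooth strongly monotone games can converge to no point other than the variational equilibrium, even if it is centralized and time-varying. For polyhedral constraints, with or without deadlocks, we characterize the possible limits exactly. Next, suppose that there is no deadlock and that, at a point interior to the local constraints, the $q$ active constraints have independent gradients both for one coalition and for its rivals. In every reliable, time-invariant, internally stable continuous-time algorithm, that coalition must exchange at least $q$ real signals, although all actions are observed and any GNE is accepted. Finally, we give an algorithm that uses $p^*$ signals, where $p^*$ is the largest number of simultaneously active constraints. The bound is therefore exact when $q=p^*$.

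## I. Introduction

In an $N$-coalition game [1], each player is a team of agents that minimizes the sum of its members' costs. When the teams share constraints, the game often has a continuum of generalized Nash equilibria (GNEs), even if it is strongly monotone [2], [3]. One of them, the variational equilibrium (VE), assigns the same multipliers to all players. Standard distributed algorithms compute this one, and they exchange multipliers to do so [4], [5].

Sun and Hu [6] avoided the exchange. Their agents integrate private copies of the multipliers, which agree because they start at the same value. Yin, Hong and Elia [7] let the copies start anywhere. For shared linear equality constraints, they proved convergence to a GNE that depends on the initial state, and they left inequality constraints open. Yin [8] treated quadratic games with linear inequalities, under a condition on the limit of the multiplier differences.

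These works raise two questions. Is the VE merely the equilibrium that is easiest to analyze, or are algorithms forced to select it? If any GNE is acceptable, can the exchange of multipliers be dropped? We answer both for continuous, local algorithms whose convergence time is bounded on compact sets of initial states. We call such algorithms reliable. The contributions are as follows.

1) For constraints without deadlock, an algorithm that is reliable for all smooth strongly monotone games can converge only to the VE (Theorem 1). This covers nonlinear capacity constraints and any single smooth convex constraint with a Slater point. The VE was studied as a static refinement in [9], whereas here it is forced by a requirement on convergence. The topological impossibility results in [10], [11] require every equilibrium to be a rest point. We allow the algorithm to choose its equilibria.

2) For polyhedral constraints, a point is the limit of some reliable algorithm exactly when it solves the variational inequality over the points reachable from it by finitely many unilateral moves (Theorem 2). With equality constraints, every GNE passes this test, in agreement with [7]. With inequality constraints without deadlock, only the VE does.

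3) For constraints without deadlock, reliable time-invariant algorithms with internal stability need $q$ real signals when $q$ active constraints independently couple a coalition to its rivals (Theorem 3). A matching algorithm exists when $q$ is the largest number of simultaneously active constraints (Theorem 4). Unlike the impossibility theorem for uncoupled dynamics in [12], this bound concerns strongly monotone games and permits any finite number of auxiliary states. Static message-space arguments [13] give no bound here, because each coalition can verify its own optimality without any signal. That stability can raise the required message dimension was shown for allocation mechanisms in [14].

Several tools are borrowed. Selecting an equilibrium by softening a constraint goes back to Nash's demand game [15]. Combining states from two games is standard in [12], [13], and Borsuk–Ulam theorems for correspondences appear in [16]. Our algorithm builds on augmented primal-dual flows [17] and nonlinear rescaling [18].

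Section II collects known facts, and Section III formulates the problem. Section IV determines the possible limits, and Section V counts the signals. Section VI gives two examples, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

$\|\cdot\|$ is the Euclidean or induced norm, $\mathbf 1$ is the all-one vector, and $[\cdot]_+$ is the componentwise positive part. $\mathbb S^{q-1}$ is the unit sphere of $\mathbb R^q$, and $\operatorname{conv}$ denotes the convex hull. For a closed convex set $S$, $\mathcal P_S$ is the projection and $N_S$ is the normal cone. VI$(F,S)$ is the problem of finding $x\in S$ with $F(x)^T(y-x)\ge0$ for all $y\in S$.

### B. Preliminaries

A set-valued map is *admissible* if it is upper semicontinuous with nonempty compact convex values. A *zero* of such a map $H$ is a point $z$ with $0\in H(z)$. Global asymptotic stability (GAS) of a set refers to all solutions of an inclusion.

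**Lemma 1** (Projections, [19], [20]). Let $S$ be nonempty, closed and convex.

1) $x-\mathcal P_S[x]\in N_S(\mathcal P_S[x])$, and $(x-y)^T(\mathcal P_S[x]-\mathcal P_S[y])\ge\|\mathcal P_S[x]-\mathcal P_S[y]\|^2$.

2) Let $F$ be Lipschitz and strongly monotone with modulus one. Then VI$(F,S)$ has a unique solution. The inclusion $\dot x\in-F(x)-N_S(x)$ has a unique solution from each point of $S$, and the distance between two solutions contracts at least as fast as $e^{-t}$.

**Lemma 2** (Degree, [20], [21]). An admissible map on a compact set has continuous approximations whose graphs lie in any given neighborhood of its graph. Let $U\subset\mathbb R^n$ be bounded, open and convex, and let $H:\bar U\rightrightarrows\mathbb R^n$ be admissible with no zero on $\partial U$. Then all sufficiently close approximations have the same Brouwer degree, denoted $\deg(H,U)$. This degree is invariant under admissible homotopies without boundary zeros.

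**Lemma 3** (Lyapunov Functions).

1) [22] If $H$ is admissible on $\mathbb R^d$ and a compact set $K$ is GAS for $\dot z\in H(z)$, there is a smooth radially unbounded $V$ with $\nabla V(z)^Tw<0$ for all $z\notin K$ and $w\in H(z)$.

2) [23] If $V$ is smooth and radially unbounded, and all its critical points lie in an open ball $U$, then $\deg(\nabla V,U)=1$.

## III. Problem Formulation

### 1) Game Description

There are $N\ge2$ coalitions. Coalition $i$ has $n_i$ agents, action $x_i=[x_{ij}]_j\in\Omega_i\subseteq\mathbb R^{m_i}$ and cost $f_i=\sum_jf_{ij}$. Put $\Omega=\prod_i\Omega_i\subseteq\mathbb R^M$. The feasible set and the active set at $x$ are
$$\Delta=\{x\in\Omega: g_s(x)\le0,\ s=1,\dots,p\},\qquad I(x)=\{s:g_s(x)=0\}.$$

The constraints are fixed throughout. A *game* $G$ is a list of $C^2$ costs $f_{ij}:\mathbb R^M\to\mathbb R$, with pseudo-gradient $F=[\nabla_{x_i}f_i]_i$. Let $\mathcal C(L)$ be the class of games that satisfy, on $\mathbb R^M$,
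$$(F(x)-F(y))^T(x-y)\ge\|x-y\|^2,\qquad \|\nabla^2f_{ij}(x)\|\le L,$$
and let $\mathcal C=\bigcup_L\mathcal C(L)$. The modulus one is a normalization.

The game $G+\Psi$ is obtained by adding $\Psi/n_i$ to each $f_{ij}$, so its pseudo-gradient is $F+\nabla\Psi$. The class $\mathcal C$ is closed under this operation when $\Psi$ is $C^2$ and convex with bounded Hessian.

A *move* from $x\in\Delta$ is a point $y\in\Delta$ that differs from $x$ in the action of at most one coalition. For $G\in\mathcal C$, each $f_i$ is convex in $x_i$. Hence the set $\operatorname{GNE}(G)$ consists of the points $x\in\Delta$ with
$$F(x)^T(y-x)\ge0\quad\text{for every move } y \text{ from } x. \tag{1}$$
The VE $x^*$ is the unique solution of VI$(F,\Delta)$. It is a GNE.

For $c\in\mathbb R^M$, let $G_c\in\mathcal C(1)$ be the game with $f_{ij}=\frac12\|x_{ij}-c_{ij}\|^2$. Its VE is $\mathcal P_\Delta[c]$.

### 2) Game Assumptions

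**Assumption 1.** Each $\Omega_i$ is closed and convex, each $g_s$ is convex and $C^2$ on $\mathbb R^M$, and $\Delta$ is nonempty and compact.

This assumption is in force throughout. The constraints are *polyhedral* if $\Omega$ is a polyhedron and $g$ is affine.

A move $y$ from $x$ is *releasing* if $g_s(y)<0$ for some $s\in I(x)$. It is *robust* if, for every sequence $x^\ell\to x$ in $\Delta$, there are moves $y^\ell$ from $x^\ell$ with $y^\ell\to y$.

**Assumption 2** (No Deadlock). Every $x\in\Delta$ with $I(x)\ne\emptyset$ has a robust releasing move.

### 3) Objective

An *algorithm* has a convex state space $Z$ in a Euclidean space. Its state $z=(x,\xi)$ consists of the actions and any auxiliary variables. Time is continuous or discrete. To each game, the algorithm assigns a set of solutions, defined for all times after their initial time. At least one solution starts from each time and state, and tails of solutions are solutions. The *limit set* $\Lambda$ of a solution is the set of limit points of $x(t)$ as $t\to\infty$.

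**Definition 1.** An algorithm is *reliable* on a class $\mathcal C'\subseteq\mathcal C$ if the following hold for every $G\in\mathcal C'$.

- **(R1) Uniform convergence.** For every $t_0$ and compact $K\subseteq Z$, $\operatorname{dist}(x(t),\operatorname{GNE}(G))\to0$ uniformly over the solutions with $z(t_0)\in K$.
- **(R2) Continuity.** For every $t\ge t_0$ and line segment $K\subseteq Z$, the values $x(t)$ of the solutions with $z(t_0)\in K$ form a connected set.
- **(R3) Locality.** If $G'\in\mathcal C'$ has the same costs as $G$ on a neighborhood of the limit set of a solution for $G$, then some tail of that solution is a solution for $G'$.

By (R1), every limit set is nonempty, compact and contained in the closure of $\operatorname{GNE}(G)$. Our objective is to determine what reliable algorithms can converge to and what they must communicate.

**Remark 1.** Property (R1) holds if a compact set of states whose actions are GNEs is GAS for a continuous time-invariant system. It also follows from any convergence rate whose constant is locally bounded in the initial state. No uniformity over games is required.

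Property (R2) holds whenever solutions depend continuously on the initial state. By Kneser's theorem [20], it also holds for forward complete Filippov systems on $\mathbb R^d$.

Property (R3) holds if the update evaluates the costs and their derivatives only at points whose distance from $x(t)$ tends to zero. This includes the local estimates used under partial decision information. The algorithm may use the constraints in any way.

### 4) Some Lemmas

**Lemma 4.** Assumption 2 implies Slater's condition, namely $g(\hat x)<0$ for some $\hat x\in\Omega$. Assumption 2 holds in each of the following cases:

1) every $x\in\Delta$ has a move $y$ with $g(y)<0$;

2) $p=1$ and Slater's condition holds;

3) $0\in\Omega\subseteq\mathbb R^M_{\ge0}$, $g(0)<0$, and $g$ is nondecreasing in each coordinate on $\mathbb R^M_{\ge0}$.

For polyhedral constraints, every move is robust.

*Proof.* See Appendix A.

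The next lemma provides penalties that are small but steep. Given $\eta>0$, choose $\kappa>0$ so that the continuous convex function
$$\Phi_\infty(x)=-\kappa\sum_{s=1}^p\sqrt{-g_s(x)} \tag{2}$$
takes values in $[-\eta/2,0]$ on $\Delta$.

**Lemma 5** (Steep Penalties). There are smooth convex functions $\Phi_\ell$ on $\mathbb R^M$, each with bounded gradient and Hessian and with $|\Phi_\ell|\le\eta$ on $\Delta$, that have the following property. Suppose that, along a subsequence, $x^\ell\to x$ in $\Delta$, $v^\ell\to v$, and
$$(v^\ell+\nabla\Phi_\ell(x^\ell))^T(y-x^\ell)\ge0\quad\text{for every move } y \text{ from } x^\ell. \tag{3}$$
Then $x$ has no robust releasing move, and every robust move $y$ from $x$ satisfies
$$v^T(y-x)+\Phi_\infty(y)-\Phi_\infty(x)\ge0. \tag{4}$$

*Proof.* See Appendix B.

For $\alpha<\beta$, fix a smooth convex nondecreasing function $\sigma$ with $\sigma(t)=0$ for $t\le\alpha$ and $\sigma(t)=t-\frac{\alpha+\beta}2$ for $t\ge\beta$.

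**Lemma 6** (Separation). Let $\Psi$ be smooth and convex, let $\alpha<\beta<\gamma$, and suppose that $\Psi\ge\gamma$ on $\operatorname{GNE}(G+\Psi)$. Suppose that an algorithm is reliable on a class containing the three games
$$G,\qquad G'=G+\Big(\Psi-\tfrac{\alpha+\beta}2\Big),\qquad G''=G+\sigma\circ\Psi .$$
Then no solution for $G$ has its limit set in $\{\Psi<\alpha\}$.

*Proof.* See Appendix C.

## IV. Limits of Reliable GNE Seeking

### A. Constraints without Deadlock

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

1) For every $\varepsilon>0$ and $B\ge1$, there is $L\ge B$, depending only on $\varepsilon$, $B$ and the constraints, with the following property. If an algorithm is reliable on $\mathcal C(L)$, and $G\in\mathcal C(B)$ satisfies $\|F\|\le B$ on $\Delta$, then every solution for $G$ satisfies
$$\operatorname{dist}(x^*,\operatorname{conv}\Lambda)\le\varepsilon .$$

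2) If an algorithm is reliable on $\mathcal C$, then $x^*\in\operatorname{conv}\Lambda$ for every game in $\mathcal C$ and every solution. In particular, whenever $x(t)$ converges, its limit is the VE.

*Proof.* See Appendix D.

The idea is as follows. Suppose that a solution settles away from the VE. We add a steep common penalty that is switched off near the limit set of this solution. The solution does not notice the change. However, the penalty removes all GNEs from a region that separates it from another solution. Initial states between the two solutions then take arbitrarily long to approach the GNE set.

**Remark 2.** Part 1) covers algorithms whose gains or step sizes are tuned to a smoothness bound. The theorem does not rule out convergence of each individual trajectory to a possibly non-variational GNE, as in [8]. It rules out a convergence-time guarantee of the form (R1) on $\mathcal C$ for a continuous local algorithm with such a limit.

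### B. Polyhedral Constraints

Let $R(x)$ be the set of points reachable from $x$ by finitely many successive moves.

**Theorem 2.** Suppose that Assumption 1 holds and the constraints are polyhedral. For $G\in\mathcal C$ and $\bar x\in\Delta$, the following are equivalent:

1) some algorithm that is reliable on $\mathcal C$ has a solution for $G$ with $x(t)\to\bar x$;

2) $F(\bar x)^T(y-\bar x)\ge0$ for all $y\in R(\bar x)$.

If Slater's condition also holds, then Assumption 2 is necessary and sufficient for the conclusion of Theorem 1-2).

*Proof.* See Appendix E.

**Remark 3.** A GNE is tested against one move, a reliable limit against finite sequences of moves, and the VE against all of $\Delta$. Suppose that all shared constraints are linear equalities, written as pairs of inequalities. Then $R(\bar x)$ is the product of the coalitions' feasible sets at $\bar x$, and condition 2) reduces to (1). The ability to reach every GNE in [7] thus rests on the fact that an equality can never be released.

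## V. Reliable GNE Seeking with Few Signals

### A. Lower Bound

Let side $a$ be coalition 1, and let side $b$ consist of all other coalitions. Both sides observe $x=(x_a,x_b)$ and know all constraints. Communication within a side is free.

**Definition 2.** A *stationary algorithm with $k$ signals* has state space $Z_a\times Z_b$, where $z_a$ contains $x_a$ and $z_b$ contains $x_b$. Its solutions are those of
$$\begin{aligned}\dot z_a&\in H_a(z_a,x,u_b),& u_a&=h_a(z_a,x),\\ \dot z_b&\in H_b(z_b,x,u_a),& u_b&=h_b(z_b,x),\end{aligned} \tag{5}$$
where $\dim u_a+\dim u_b=k$. The maps of each side depend only on that side's costs.

The algorithm is *internally stable* if $Z_a$ and $Z_b$ are Euclidean spaces and the following hold for the games $G_c$:

- $H_a,H_b$ are admissible and $h_a,h_b$ are continuous, jointly in their arguments and $c$;
- each $G_c$ has a compact GAS set, and these sets are uniformly bounded for bounded $c$.

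**Assumption 3** (Coupling of Order $q$). Some $x^0\in\Delta\cap\operatorname{int}\Omega$ has exactly $q\ge1$ active constraints. Their gradients at $x^0$ with respect to $x_a$ are linearly independent, and so are their gradients with respect to $x_b$.

**Theorem 3.** Suppose that Assumptions 1–3 hold.

1) There is $L$, depending only on the constraints, such that every internally stable stationary algorithm that is reliable on $\mathcal C(L)$ uses at least $q$ signals.

2) A stationary algorithm without signals that has a rest point in every game $G_c$ is not reliable on $\mathcal C$, whether or not it is internally stable.

*Proof.* See Appendix F.

**Remark 4.** The bound applies however the constraint information is distributed inside the coalitions. Model (5) allows discontinuous laws within each side, such as signum consensus. It does not allow discontinuous signal maps, or a sliding mode that both sides must resolve in the same way.

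**Remark 5.** An unbounded time-varying gain avoids the bound. The flow $\dot x=-F(x)-(1+t)(x-\mathcal P_\Delta[x])$ uses no signals. It is reliable on $\mathcal C$, because
$$\tfrac12\tfrac{d}{dt}\|x-x^*\|^2\le-\|x-x^*\|^2+\frac{\|F(x^*)\|^2}{4(1+t)}.$$

### B. Upper Bound

#### 1) Algorithm Design

Let $p^*=\max_{x\in\Delta}|I(x)|$, and assume $p^*\ge1$. By compactness, there is $\delta>0$ such that at most $p^*$ constraints satisfy $g_s(x)\ge-\delta$ at any $x\in\Delta$. Put
$$\varphi(t)=\tfrac\delta3\big([1+t/\delta]_+^3-1\big),\qquad \tilde g_s=\varphi\circ g_s .$$
Each $\tilde g_s$ is convex and $C^2$, has the sign of $g_s$, and is constant where $g_s\le-\delta$. Also, $\varphi'(0)=1$.

Let $Q$ be the $p^*\times p$ Vandermonde matrix with entries $Q_{rs}=s^{r-1}$. For each set $J$ of $p^*$ constraints, the column submatrix $Q_J$ is invertible. Let $E_J:\mathbb R^J\to\mathbb R^p$ be extension by zero, and define
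$$\chi_J(x)=\prod_{s\notin J}[-\delta-g_s(x)]_+,\qquad \theta(x)=\sum_{|J|=p^*}\chi_J(x).$$
The choice of $\delta$ gives $\theta>0$ on $\Delta$.

---

**Algorithm 1: Coded Multiplier Broadcast**

**Initialization:** $x_i,\zeta_i\in\mathbb R^{m_i}$ and $\lambda\in\mathbb R^p$ are arbitrary.

**Dynamics:** Coalition 1 runs
$$\mu=[\lambda+\tilde g(x)]_+,\quad \pi_s=\mu_s\varphi'(g_s(x)),\quad u=Q\pi,\quad \dot\lambda=\theta(x)(\mu-\lambda). \tag{6}$$
Every coalition $i$ runs
$$\begin{aligned}\hat\pi&=\textstyle\sum_J\chi_J(x)E_JQ_J^{-1}u,\qquad \nu_i=x_i+\zeta_i-\mathcal P_{\Omega_i}[x_i+\zeta_i],\\ \dot x_i&=-\theta(x)\big(\nabla_{x_i}f_i(x)+\nu_i\big)-\textstyle\sum_s\hat\pi_s\nabla_{x_i}g_s(x)-(x-\mathcal P_\Delta[x])_i,\\ \dot\zeta_i&=\theta(x)(\nu_i-\zeta_i).\end{aligned} \tag{7}$$

---

The observed actions reveal which entries of $\pi$ can be nonzero. Hence $p^*$ numbers suffice to recover $\pi$ wherever $\theta>0$.

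**Information Exchange of Algorithm 1:**

1) Each coalition acts as one controller. It observes $x$ and knows its own gradient and all constraints.

2) Coalition 1 broadcasts $u\in\mathbb R^{p^*}$. Nothing else passes between coalitions.

3) No parameter depends on the costs, and no initial values are coordinated.

#### 2) Convergence Analysis

**Theorem 4.** Under Assumption 1 and Slater's condition, Algorithm 1 is an internally stable stationary algorithm with $p^*$ signals. It is reliable on $\mathcal C$, and $x(t)$ converges to the VE from every initial state.

Consequently, if Assumptions 1–3 hold with $q=p^*$, the least number of signals of an internally stable stationary algorithm that is reliable on $\mathcal C$ is exactly $p^*$. The same holds on $\mathcal C(L)$ for all sufficiently large $L$.

*Proof.* See Appendix G.

## VI. Examples

**Example 1.** Harker's game [3] has $0\le x_1,x_2\le10$, $g=x_1+x_2-15$, and
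$$f_1=x_1^2+\tfrac83x_1x_2-34x_1,\qquad f_2=x_2^2+\tfrac54x_1x_2-\tfrac{97}4x_2 .$$
It is strongly monotone. Its GNEs are $(5,9)$ and the points $(t,15-t)$ with $9\le t\le10$. For single-agent coalitions, the first algorithm of [6] reads
$$\dot x_i=\mathcal P_{[0,10]}[x_i-\nabla_{x_i}f_i-\lambda_i]-x_i,\qquad \dot\lambda_i=[\lambda_i+g]_+-\lambda_i .$$
If unequal multipliers are allowed, the states $(x,\lambda)=(5,9,0,0)$ and $(9,6,0,1)$ are both rest points. By continuity, for every $T$, some initial state between them gives $x_1(T)+x_2(T)=14.5$. That action is more than $0.35$ away from every GNE. By Theorem 3-2), every signal-free stationary redesign that has rest points and satisfies (R2) and (R3) also violates (R1) in some game with these constraints.

**Example 2.** The commodity example of [6] has $\Omega=[0,10]^{10}$ and four shared constraints: $\mathbf 1^Tx\ge20$ and $A_sx\le180$ for $s=2,3,4$, with positive rows $A_s$. The data in [6] give, on $\Delta$,
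$$A_4x\le170,\qquad A_3x\le\tfrac12A_2x+82\le172 .$$
Moreover, $\mathbf 1^Tx=20$ implies $A_2x\le120$. Hence $p^*=1$. An active constraint can be released by slightly raising or lowering one coordinate, so Assumption 2 holds. Assumption 3 holds at $x^0=2\cdot\mathbf 1$ with $q=1$. Exactly one signal is therefore necessary and sufficient in the sense of Theorem 4.

## VII. Conclusions

For constraints without deadlock, continuity, locality and uniform convergence to the GNE set in all smooth strongly monotone games single out the VE. For polyhedral constraints, finite sequences of unilateral moves determine all possible limits. Under Assumptions 1–3, reliable and internally stable stationary seeking takes between $q$ and $p^*$ signals. When $q=p^*$, accepting an arbitrary GNE saves no signals at all. The exact number for $q<p^*$, and the case of randomized or hybrid algorithms, are not settled here.

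## Appendix

### A. Proof of Lemma 4

If $y$ is a releasing move from $x$, convexity gives $I(\frac{x+y}2)\subseteq I(x)\cap I(y)\subsetneq I(x)$. Under Assumption 2, a point of $\Delta$ with the fewest active constraints is therefore a Slater point.

1) Let coalition $i$ move from $x$ to $y$ with $g(y)<0$, and let $x^\ell\to x$ in $\Delta$. Then $(y_i,x^\ell_{-i})\in\Delta$ for large $\ell$, so the move is robust.

2) If $g(x)=0$, then $\nabla g(x)^T(\hat x-x)<0$. Thus $\nabla_{x_i}g(x)^T(\hat x_i-x_i)<0$ for some $i$. A short step of coalition $i$ toward $\hat x_i$ gives case 1).

3) If $g_s(x)=0$, then $\nabla g_s(x)^Tx\ge-g_s(0)>0$. Thus $\nabla_{x_i}g_s(x)^Tx_i>0$ for some $i$. Multiplying $x_i$ by a factor slightly below one releases $g_s$. The same scaling is a move from every point of $\Delta$, so it is robust.

Now let $\Delta$ be defined by finitely many affine inequalities, let $y$ be a move from $x$, and let $x^\ell\to x$ in $\Delta$. Fix $t\in(0,1)$. An inequality whose left side does not increase along $y-x$ holds at $x^\ell+t(y-x)$. Every other inequality is strict at $x+t(y-x)$. Hence $x^\ell+t(y-x)\in\Delta$ for large $\ell$. Letting $t=t_\ell\to1$ slowly proves robustness. ∎

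### B. Proof of Lemma 5

On $\Delta$, the function $\Phi_\infty$ is the supremum of its affine minorants. By compactness, it is a uniform limit of maxima of finitely many affine functions. Replace each maximum by a sufficiently close log-sum-exp approximation. This gives smooth convex functions $\Phi_\ell$, each with bounded gradient and Hessian, that converge to $\Phi_\infty$ uniformly on $\Delta$. After discarding finitely many, $|\Phi_\ell|\le\eta$ on $\Delta$.

Let $y$ be a robust move from $x$, with moves $y^\ell\to y$ from $x^\ell$. Convexity and (3) give
$$(v^\ell)^T(y^\ell-x^\ell)+\Phi_\ell(y^\ell)-\Phi_\ell(x^\ell)\ge0 .$$
Passing to the limit proves (4).

Suppose also that $g_s(x)=0>g_s(y)$. For $0<t\le1$, the point $y_t=x+t(y-x)$ is a robust move, and $g_s(y_t)\le tg_s(y)$. Bound the other terms of (2) by convexity. For some constant $C$,
$$v^T(y_t-x)+\Phi_\infty(y_t)-\Phi_\infty(x)\le Ct-\kappa\sqrt{-tg_s(y)}.$$
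The right side is negative for small $t$, which contradicts (4). ∎

### C. Proof of Lemma 6

The game $G''$ coincides with $G$ on the open set $\{\Psi<\alpha\}$ and with $G'$ on the open set $\{\Psi>\beta\}$. Condition (1) involves the pseudo-gradient only at the point tested. Hence
$$\operatorname{GNE}(G'')\subseteq\Delta\cap\big(\{\Psi\le\beta\}\cup\{\Psi\ge\gamma\}\big).$$
The right side is compact and disjoint from the closed set $\Sigma=\{\Psi=\frac{\beta+\gamma}2\}$. So there is $d_0>0$ such that every point of $\Sigma$ is at least $d_0$ away from $\operatorname{GNE}(G'')$.

Suppose that a solution for $G$ has its limit set in $\{\Psi<\alpha\}$. Take also any solution for $G'$. By (R1), its limit set lies in $\{\Psi\ge\gamma\}$. By (R3), both are solutions for $G''$ from some common time $t_0$ onward.

Let $K$ be the segment joining their states at $t_0$. For all large $t$, the first has $\Psi(x(t))<\alpha$ and the second has $\Psi(x(t))>\frac{\beta+\gamma}2$. By (R2), for each such $t$, some solution for $G''$ starting in $K$ has $x(t)\in\Sigma$. This contradicts (R1) for $G''$. ∎

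### D. Proof of Theorem 1

*Choice of the penalty.* Apply Lemma 5 with $\eta=\varepsilon^2/32$. We claim that, for some $\ell$, condition (3) with $x^\ell\in\Delta$ and $\|v^\ell\|\le B+\varepsilon$ forces $g(x^\ell)<0$.

Otherwise, choose a counterexample $(x^\ell,v^\ell)$ for every $\ell$ and pass to a convergent subsequence. The limit of $x^\ell$ has an active constraint. By Lemma 5, it has no robust releasing move, contrary to Assumption 2.

Fix such an $\ell$ and write $\Phi=\Phi_\ell$. This function depends only on $\varepsilon$, $B$ and the constraints.

*Separation.* Suppose that a solution for $G$ has $\operatorname{dist}(x^*,\operatorname{conv}\Lambda)>\varepsilon$. Then there is a unit vector $e$ with $e^T(x-x^*)>\varepsilon$ on $\Lambda$. Put
$$\Psi(x)=\Phi(x)-\tfrac\varepsilon4e^T(x-x^*).$$
On $\Lambda$, we have $\Psi<\eta-\varepsilon^2/4=-7\eta$.

Let $y\in\operatorname{GNE}(G+\Psi)$. The choice of $\Phi$, with $v^\ell=F(y)-\frac\varepsilon4e$, gives $g(y)<0$. Each coalition can therefore take a short step from $y$ toward its block of $x^*$. Adding the resulting inequalities (1) yields
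$$(F(y)+\nabla\Psi(y))^T(x^*-y)\ge0 .$$
Combine this with $F(x^*)^T(y-x^*)\ge0$, strong monotonicity and the convexity of $\Psi$:
$$\|y-x^*\|^2\le\nabla\Psi(y)^T(x^*-y)\le\Psi(x^*)-\Psi(y)\le\tfrac{\varepsilon^2}{16}+\tfrac\varepsilon4\|y-x^*\| .$$
It follows that $\|y-x^*\|<\varepsilon/2$. Hence $\Psi(y)\ge-\eta-\varepsilon^2/8=-5\eta$.

Take $(\alpha,\beta,\gamma)=(-7\eta,-6\eta,-5\eta)$. Since $0\le\sigma'\le1$, the three games of Lemma 6 belong to $\mathcal C(L)$ for
$$L=B+\sup\|\nabla^2\Phi\|+(\sup\sigma'')\big(\sup\|\nabla\Phi\|+\varepsilon/4\big)^2 .$$
This number does not depend on $G$, $e$ or the algorithm. Lemma 6 now gives a contradiction, which proves 1).

An algorithm that is reliable on $\mathcal C$ is reliable on every $\mathcal C(L)$. Since $\operatorname{conv}\Lambda$ is compact, letting $\varepsilon\to0$ proves 2). ∎

### E. Proof of Theorem 2

*Reachable sets.* Call $w\in\Delta$ *locked* if it has no releasing move. The gradients of $g$ are constant. For locked $w$, put
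$$S(w)=\{y\in\Delta:\ \nabla_{x_i}g_s^T(y_i-w_i)=0\ \text{ for all } i \text{ and all } s\in I(w)\}.$$
This set is compact and convex. We need three facts.

(a) *Moves from $S(w)$ stay in $S(w)$.* Let coalition $i$ move from $y\in S(w)$ to $y'$. For $s\in I(w)$, we have $\nabla_{x_i}g_s^T(y_i'-w_i)=g_s(y')\le0$. So a short step of coalition $i$ from $w$ toward $y_i'$ is a move. It is not releasing, so all these numbers vanish, and $y'\in S(w)$.

(b) *The closure of $R(w)$ is $S(w)$.* By (a), $R(w)\subseteq S(w)$. Let $y\in S(w)$ satisfy $g_s(y)<0$ for all $s\notin I(w)$. These constraints are negative on a neighborhood of the segment $[w,y]$. A sufficiently fine staircase along the segment, changing one block at a time, therefore consists of moves. Thus $y\in R(w)$. Such points are dense in $S(w)$, as one sees by shifting any point slightly toward $w$.

(c) *Every $R(x)$ equals $R(w)$ for some locked $w$.* Choose $w\in R(x)$ with the fewest active constraints. The midpoint argument of Appendix A shows that $w$ is locked. Moves are reversible, so $R(w)=R(x)$.

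*Proof that 2) implies 1).* Let $S$ be the closure of $R(\bar x)$. By (a)–(c), it is compact, convex and closed under moves. Hence, in every game of $\mathcal C$, the solution of VI$(F,S)$ is a GNE. By Lemma 1, the algorithm
$$\dot x\in-F(x)-N_S(x),\qquad Z=S, \tag{8}$$
converges to that solution and is reliable on $\mathcal C$. For the game $G$, condition 2) says that the solution is $\bar x$.

*Proof that 1) implies 2).* Suppose that $F(\bar x)^T(\bar y-\bar x)<0$ for some $\bar y\in R(\bar x)$. Every move is robust by Lemma 4. Thus, if $x^\ell\to\bar x$ in $\Delta$, there are $y^\ell\in R(x^\ell)$ with $y^\ell\to\bar y$. Consequently, there are $\rho,\eta_0>0$ such that every $x\in\Delta$ with $\|x-\bar x\|\le\rho$ admits $y\in R(x)$ with
$$(F(x)+x-\bar x)^T(y-x)\le-\eta_0. \tag{9}$$
Apply Lemma 5 with $\eta=\min\{\eta_0,\rho^2/16\}$, and put $\Psi_\ell(x)=\Phi_\ell(x)+\frac12\|x-\bar x\|^2$.

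We claim that some $G+\Psi_\ell$ has no GNE with $\|x-\bar x\|\le\rho$. Otherwise, a subsequence of such GNEs converges to a point $w$. By Lemma 5, $w$ is locked, and (4) holds at $w$ with $v=F(w)+w-\bar x$.

On $S(w)$, the function $\Phi_\infty$ equals $\tilde\Phi=-\kappa\sum_{s\notin I(w)}\sqrt{-g_s}$, which is convex on $\Delta$ and differentiable at $w$. Let $y\in S(w)$. A short step of any one coalition from $w$ toward its block of $y$ is a move within $S(w)$. Differentiate (4) along these steps and add the results. This gives $(v+\nabla\tilde\Phi(w))^T(y-w)\ge0$, and therefore
$$v^T(y-w)\ge\tilde\Phi(w)-\tilde\Phi(y)\ge-\eta/2 .$$
Since $R(w)\subseteq S(w)$, this contradicts (9) and proves the claim.

For the function $\Psi=\Psi_\ell$ given by the claim, $\Psi(\bar x)\le\rho^2/16$, while $\Psi\ge7\rho^2/16$ on $\operatorname{GNE}(G+\Psi)$. Take $(\alpha,\beta,\gamma)=(\rho^2/8,\rho^2/4,3\rho^2/8)$. The function $\Psi$ has bounded Hessian and bounded sublevel sets, so $\sigma\circ\Psi$ has bounded Hessian. The three games of Lemma 6 thus lie in $\mathcal C$, and that lemma excludes $x(t)\to\bar x$.

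*The last assertion.* Sufficiency is Theorem 1. If Assumption 2 fails, there is a locked $w$ with $I(w)\ne\emptyset$. Then $S(w)$ does not contain the Slater point $\hat x$. Algorithm (8) with $S=S(w)$ is reliable on $\mathcal C$. In the game $G_{\hat x}$, it converges to a point other than the VE $\hat x$. ∎

### F. Proof of Theorem 3

Rest points need not be unique or depend continuously on the game. We therefore use the following form of the Borsuk–Ulam theorem.

**Lemma 7.** Let $U\subset\mathbb R^n$ be bounded, open and convex. Let $\Theta:\mathbb S^{q-1}\times\bar U\rightrightarrows\mathbb R^n$ be admissible, with no zero on $\mathbb S^{q-1}\times\partial U$ and with $\deg(\Theta(\omega,\cdot),U)$ odd for every $\omega$. Let $u:\mathbb S^{q-1}\times\bar U\to\mathbb R^k$ be continuous, with $k<q$. Then there are $\omega,y,y'$ such that
$$0\in\Theta(\omega,y),\qquad 0\in\Theta(-\omega,y'),\qquad u(\omega,y)=u(-\omega,y').$$

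*Proof of Lemma 7.* By appending zeros, assume $k=q-1$. Sufficiently close continuous approximations of $\Theta$ have no boundary zeros and have the same degrees at the poles $\pm e_q$. By compactness and closedness of the graph, it suffices to treat continuous $\Theta$.

On $\mathbb S^{q-1}\times U\times U$, define, for $0\le t\le1$,
$$\Gamma_t=\Big(\Theta(\omega,y),\ \Theta(-\omega,y'),\ (1-t)\big(u(\omega,y)-u(-\omega,y')\big)+t(\omega_1,\dots,\omega_{q-1})\Big).$$
The free involution $(\omega,y,y')\mapsto(-\omega,y',y)$ exchanges the first two components of $\Gamma_t$ and negates the third. Thus $\Gamma_t$ defines a homotopy of sections of a vector bundle of rank $2n+q-1$ over the quotient manifold, which has that same dimension. All zeros stay in a compact set. The mod 2 intersection number with the zero section is therefore independent of $t$ [24].

At $t=1$, each zero has exactly one representative with $\omega=e_q$. In the chart $(\omega_1,\dots,\omega_{q-1})$ around this pole, the section is homotopic, without changing its zeros, to the product of $\Theta(e_q,\cdot)$, $\Theta(-e_q,\cdot)$ and the identity. Its intersection number is a product of two odd degrees. Hence $\Gamma_0$ has a zero. ∎

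*Step 1: A family of games.* Let $I_0=I(x^0)$, and let $D$ be the $M\times q$ matrix with columns $\nabla g_s(x^0)$, $s\in I_0$. Its blocks $D_a$ and $D_b$ are injective, and $N_\Delta(x^0)=D\,\mathbb R^q_{\ge0}$. Let $\Pi$ be the orthogonal projection onto $T=\ker D^T$. For $\omega\in\mathbb S^{q-1}$ and $\tau,\tau'\in T$ of norm at most $r$, put
$$c(\omega,\tau)=x^0+D(2\cdot\mathbf 1+\omega)+\tau,\qquad c^\times=\big(c_a(\omega,\tau),\,c_b(-\omega,\tau')\big).$$
Then $\mathcal P_\Delta[c(\omega,0)]=x^0$. Let $\mathcal B$ be the closed ball of radius $3r$ around $x^0$. For small $r>0$, the following hold for all $\omega,\tau,\tau'$.

(i) *$\mathcal B\subset\operatorname{int}\Omega$, the constraints outside $I_0$ are negative on $\mathcal B$, and $x\mapsto(g_{I_0}(x),\Pi(x-x^0))$ is injective on $\mathcal B$.* The last statement follows from the inverse function theorem.

(ii) *$c^\times-x^0\notin\operatorname{range}D$.* For $\tau=\tau'=0$, an identity $c^\times-x^0=D\lambda$ would give both $\lambda=2\cdot\mathbf 1+\omega$ and $\lambda=2\cdot\mathbf 1-\omega$. Compactness of the sphere extends the statement to small $r$.

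(iii) *Every GNE $x\in\mathcal B$ of $G_{c(\omega,\tau)}$ has $g_{I_0}(x)=0$.* For $s\in I_0$, choose $d^s\in\mathbb R^{m_1}$ such that $D_a^Td^s$ has entry $1$ at $s$ and $-1/(6q)$ elsewhere. Then $(c_a(\omega,0)-x_a^0)^Td^s\ge1/2$. For small $r$, throughout $\mathcal B$, the direction $d^s$ strictly decreases the cost of coalition 1 and every constraint in $I_0\setminus\{s\}$. If $g_s(x)<0$, a short step along $d^s$ is an improving move.

*Step 2: Location of rest points.* By (ii), $\mathcal P_\Delta[c^\times]\ne x^0$. For $\tau\ne0$, we also have $c(\omega,\tau)-x^0\notin\operatorname{range}D$, so Lemma 1 gives
$$\tau^T(\mathcal P_\Delta[c(\omega,\tau)]-x^0)\ge\|\mathcal P_\Delta[c(\omega,\tau)]-x^0\|^2>0 .$$
By compactness, there is $\varepsilon\in(0,r]$ such that
$$\|\mathcal P_\Delta[c^\times]-x^0\|>\varepsilon\quad\text{for all }\omega,\tau,\tau', \tag{10}$$
$$\tau^T(\mathcal P_\Delta[c(\omega,\tau)]-x^0)>r\varepsilon\quad\text{whenever }\|\tau\|=r. \tag{11}$$

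Let $B\ge1$ bound $\|x-c\|$ for $x\in\Delta$ and all the vectors $c=c(\omega,\tau)$ and $c=c^\times$. Take $L$ from Theorem 1, and consider a stationary algorithm that is reliable on $\mathcal C(L)$. Write $H(z;c)$ for the right side of (5) in the game $G_c$, with the signals substituted. A rest point is a constant solution. Hence, for all these $c$,
$$0\in H(z;c)\ \Longrightarrow\ \|x-\mathcal P_\Delta[c]\|\le\varepsilon. \tag{12}$$

For $c=c(\omega,\tau)$, the action of a rest point is thus within $2r$ of $x^0$. By (R1), it is a limit of GNEs, so (iii) gives $g_{I_0}(x)=0$. Together with (i), this yields
$$0\in H(z;c(\omega,\tau))\ \text{ and }\ \Pi(x-x^0)=0\ \Longrightarrow\ x=x^0. \tag{13}$$

*Step 3: Degree.* Assume internal stability. Let $U_0$ be an open ball containing the GAS sets, and hence all rest points, of the games $G_{c(\omega,\tau)}$. Fix one such game and take $V$ from Lemma 3. The linear homotopy from $H(\cdot\,;c)$ to $-\nabla V$ has no zero on $\partial U_0$, since its inner product with $\nabla V$ is negative there. Thus $\deg(H(\cdot\,;c),U_0)=\pm1$.

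Put $U=U_0\times\{\tau\in T:\|\tau\|<r\}$ and
$$\Theta(\omega;z,\tau)=H(z;c(\omega,\tau))\times\{\Pi(x-x^0)\}.$$
If $\|\tau\|=r$ and $z$ is a rest point, then (11) and (12) give $\tau^T\Pi(x-x^0)>0$. So the second component can be deformed linearly to $\tau$ without boundary zeros. We can then deform $c(\omega,\tau)$ to $c(\omega,0)$ through $c(\omega,t\tau)$, again without boundary zeros. Therefore $\deg(\Theta(\omega;\cdot),U)=\pm1$.

*Step 4: Combining two rest points.* Suppose that $k<q$. Apply Lemma 7 to $\Theta$ and the signal map $u=(h_a,h_b)$. We obtain a rest point $z$ of $G_{c(\omega,\tau)}$ and a rest point $z'$ of $G_{c(-\omega,\tau')}$ with identical signals. By (13), both have action $x^0$.

Consider the state $(z_a,z_b')$ in the game $G_{c^\times}$. Side $a$ has the same costs, state, observed actions and incoming signal as it has at $z$. The same holds for side $b$ and $z'$. Thus $(z_a,z_b')$ is a rest point of $G_{c^\times}$ with action $x^0$. This contradicts (10) and (12), and proves 1).

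For 2), fix $\omega$ and take rest points $z$ and $z'$ of $G_{c(\omega,0)}$ and $G_{c(-\omega,0)}$. If the algorithm were reliable on $\mathcal C$, both would have action $x^0$ by Theorem 1-2). There are no signals to match, so Step 4 gives the same contradiction. ∎

### G. Proof of Theorem 4

*Decoding.* If $\chi_J(x)>0$, then $\varphi'(g_s(x))=0$ for all $s\notin J$. So $\pi$ is supported in $J$, and $E_JQ_J^{-1}u=\pi$. Hence $\hat\pi=\theta(x)\pi$ at every state, and
$$\dot x=-\theta(x)\Big(F(x)+\nu+\sum_s\mu_s\nabla\tilde g_s(x)\Big)-(x-\mathcal P_\Delta[x]). \tag{14}$$
The closed loop is locally Lipschitz and has the form (5), with $u_a=u$ and no signal $u_b$.

*The target set.* Let $K$ be the set of triples $(x^*,\lambda^*,\zeta^*)$ satisfying the KKT conditions
$$\lambda^*\ge0,\quad \lambda^{*T}\tilde g(x^*)=0,\quad \zeta^*\in N_\Omega(x^*),\quad F(x^*)+\zeta^*+\sum_s\lambda_s^*\nabla\tilde g_s(x^*)=0. \tag{15}$$
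Slater's condition makes $K$ nonempty. Multiplying the last equation by $\hat x-x^*$ and using convexity gives
$$-\lambda^{*T}\tilde g(\hat x)\le F(x^*)^T(\hat x-x^*).$$
Thus $K$ is compact, with a bound that depends only on the constraints and $\max_\Delta\|F\|$.

*Lyapunov estimate.* Fix $z^*\in K$, and put $V=\frac12\|z-z^*\|^2$, where $z=(x,\lambda,\zeta)$.

Lemma 1, applied to $\mu=[\lambda+\tilde g(x)]_+$, gives $(\mu-\lambda^*)^T(\mu-\lambda)\le(\mu-\lambda^*)^T\tilde g(x)$. Convexity and $\tilde g(x^*)\le0$ give $(x-x^*)^T\sum_s\mu_s\nabla\tilde g_s(x)\ge\mu^T\tilde g(x)$. Therefore
$$\begin{aligned}&(\lambda-\lambda^*)^T(\mu-\lambda)-(x-x^*)^T\textstyle\sum_s\mu_s\nabla\tilde g_s(x)\\ &\quad\le-\|\mu-\lambda\|^2-\lambda^{*T}\tilde g(x)\\ &\quad\le-\|\mu-\lambda\|^2-(x-x^*)^T\textstyle\sum_s\lambda_s^*\nabla\tilde g_s(x^*).\end{aligned} \tag{16}$$

Next, put $w=\mathcal P_\Omega[x+\zeta]$. Then $\nu\in N_\Omega(w)$ and $\nu-\zeta=x-w$. Since $(\nu-\zeta^*)^T(w-x^*)\ge0$, we get
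$$(\zeta-\zeta^*)^T(\nu-\zeta)-(x-x^*)^T\nu\le-\|\nu-\zeta\|^2-(x-x^*)^T\zeta^*. \tag{17}$$
Finally, $(x-x^*)^T(x-\mathcal P_\Delta[x])\ge\operatorname{dist}(x,\Delta)^2$. Combining (14)–(17) with strong monotonicity yields
$$\dot V\le-\theta(x)\big(\|x-x^*\|^2+\|\mu-\lambda\|^2+\|\nu-\zeta\|^2\big)-\operatorname{dist}(x,\Delta)^2. \tag{18}$$

*Convergence.* Estimate (18) holds for every $z^*\in K$. So all solutions are bounded, and $K$ is stable.

On an invariant set where $\dot V=0$, we have $x\in\Delta$ and hence $\theta(x)>0$. It follows that $x=x^*$, $\mu=\lambda$ and $\nu=\zeta$. The last two identities give the first three conditions in (15), and $\dot x=0$ gives the fourth. By LaSalle's principle, $K$ is GAS.

A compact GAS set of a locally Lipschitz system attracts compact sets uniformly, which proves (R1) and $x(t)\to x^*$. Continuous dependence gives (R2). The costs enter only through $F(x(t))$, which gives (R3). The closed loop is continuous in $c$ for the games $G_c$, so the bound on $K$ proves internal stability.

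Assumption 2 implies Slater's condition by Lemma 4. The assertion on the least number of signals now follows from Theorem 3-1). ∎
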